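# Discretization Error Rescues Gradient Descent for Deep Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent training a linear neural network of depth $N\geq3$, with $d\geq2$ inputs and outputs, by minimizing $\ell_2$ loss over whitened data from a perfectly balanced initialization. If the initial end-to-end matrix and the target have determinants of opposite signs, gradient flow is known to fail. Under Gaussian balanced initialization this happens half the time. We show that gradient descent succeeds nonetheless. For every target with distinct non-zero singular values and almost every such initialization: *(i)* every sufficiently small learning rate $\eta$ drives the loss to zero; *(ii)* this takes $(T_\star+o(1))\,\eta^{-N/2}$ iterations, where $T_\star$ is given by an explicit formula in terms of the failing gradient flow trajectory; and *(iii)* any discretization of order $p$ needs $\Omega(\eta^{-1-p(N-2)/2})$ iterations, so more accurate methods are slower. Convergence is caused by the unbalancedness that discrete updates create, which earlier convergence analyses bound as an error term.

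## 1 Introduction

Much of the theory of optimization in deep learning is built in two stages. One first understands *gradient flow*, the limit of gradient descent as the learning rate vanishes, and then shows that discrete updates do not spoil the picture. Discretization enters such an argument only as a source of error.

The analysis of deep *linear neural networks* by Arora et al. (2019a) is a model example. Gradient flow keeps adjacent layers *balanced*. Gradient descent does not, and most of their proof goes into bounding the deviation. The outcome is linear-rate convergence whenever the initialization has a *deficiency margin*, meaning that its loss is lower than that of every rank-deficient matrix. They also propose a random *balanced initialization*, and show that with a single output it yields a margin with constant probability.

With equally many inputs and outputs, balanced initialization runs into an obstruction. Balanced gradient flow cannot change the sign of the end-to-end determinant (Razin and Cohen, 2020), so with probability one half it never acquires a margin. No argument that keeps gradient descent close to gradient flow can therefore give a success probability above one half. This prompts our question: *can the unbalancedness that gradient descent creates supply the deficiency margin that initialization did not?*

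We prove that it almost always does. From the wrong sign, gradient flow approaches a non-strict saddle lying exactly on the boundary of the region with a deficiency margin. Gradient descent follows it there. On the way, the squares of the layers' smallest singular values drift apart by amounts proportional to $\eta$. Our central observation is that the proportionality constants are pairwise distinct for almost every initialization. One layer is thus strictly weakest, and the others push its smallest singular value through zero. We compute the duration of this passage, including the leading constant. The algorithm uses no noise, regularization or large steps.

Section 2 sets up the problem. Section 3 states the results and proves the main theorem from a lemma on crossing the saddle. Section 4 compares with earlier work, and Section 5 concludes. The appendices contain counterexamples and all remaining proofs.

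## 2 Gradient Descent and Gradient Flow for Deep Linear Neural Networks

We write $\|\cdot\|$ for the Euclidean (Frobenius) norm and $e_1,\ldots,e_d$ for the standard basis. A network has weights $\theta=(W_1,\ldots,W_N)$. We set $W_{j:k}:=W_k\cdots W_j$, with empty products equal to identity, and call $W=W(\theta):=W_{1:N}\in\mathbb R^{d\times d}$ the *end-to-end matrix*. Up to a constant, the $\ell_2$ loss over whitened data is
$$L(\theta)=\tfrac12\|W-\Phi\|^2,\qquad\text{with gradients}\qquad G_j:=\frac{\partial L}{\partial W_j}=W_{j+1:N}^\top(W-\Phi)W_{1:j-1}^\top .$$
Gradient descent and gradient flow, started from the same point, are
$$\theta_{t+1}=\theta_t-\eta\nabla L(\theta_t),\qquad\qquad \dot\theta(\tau)=-\nabla L(\theta(\tau)).$$
We put $\ell(t):=L(\theta_t)$. By convergence of Euler's method, $\theta_t-\theta(\eta t)\to0$ as $\eta\to0$, uniformly while $\eta t$ is bounded.

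**Standing assumptions.** Except in Appendix A, $N\geq3$, $d\geq2$, and the target $\Phi$ has singular values $\phi_1>\cdots>\phi_d>0$. We abbreviate $\phi:=\phi_d$ and let $\bar\Phi$ be the best approximation of $\Phi$ of rank $d-1$. Its loss is $\phi^2/2$.

Following Arora et al. (2019a), weights are *$\delta$-balanced* if each of the matrices $D_j:=W_{j+1}^\top W_{j+1}-W_jW_j^\top$ has norm at most $\delta$. The matrix $W$ has *deficiency margin* $c>0$ if $\|W-\Phi\|\leq\phi-c$. We use their result in the following form.

**Fact 1** (Arora et al., 2019a, Theorem 1 and Lemma 2). *For every $c>0$ there are $\delta,\eta_1>0$, depending only on $c$, $N$ and $\|\Phi\|$, with the following property. Suppose $\theta_0$ is $\delta$-balanced, $W(\theta_0)$ has deficiency margin $c$, and $\eta\leq\eta_1$. Then for all $t$ we have $\ell(t)\leq\ell(0)\exp(-\eta c^{2-2/N}t)$, and every layer has spectral norm at most $(4\|\Phi\|)^{1/N}$.*

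A *balanced initialization at* an invertible matrix $A$ is any $0$-balanced $\theta_0$ with $W(\theta_0)=A$. Hidden widths may be any numbers no smaller than $d$. Balancedness makes the column space of $W_j$ and the row space of $W_{j+1}$ the same $d$-dimensional subspace, and the updates stay within these subspaces. We therefore take all widths equal to $d$.

Since $W_{j+1}^\top G_{j+1}=G_jW_j^\top$, gradient flow conserves each $D_j$. For gradient descent the same identity gives
$$D_j(\theta_{t+1})=D_j(\theta_t)+\eta^2R_j(\theta_t),\qquad R_j:=G_{j+1}^\top G_{j+1}-G_jG_j^\top,\qquad \|R_j\|\leq\|\nabla L\|^2. \tag{1}$$

## 3 Convergence Analysis

Subsection 3.1 describes where gradient flow gets stuck and what gradient descent accumulates on the way there. Subsection 3.2 gives the main theorem, and Subsection 3.3 treats more accurate discretizations.

### 3.1 Determinant Barrier and Drift Profile

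**Definition 1.** An invertible matrix $A$ is *matched* if $\det A\det\Phi>0$, and *mismatched* otherwise.

If $\det W\det\Phi\leq0$, the segment from $W$ to $\Phi$ contains a singular matrix. Hence
$$\det W\det\Phi\leq0\quad\Longrightarrow\quad\tfrac12\|W-\Phi\|^2\geq\phi^2/2. \tag{2}$$
Balanced gradient flow preserves the sign of $\det W$, so from a mismatched start its loss never drops below $\phi^2/2$. We need to know where it ends up.

**Claim 1.** *For almost every $A$, gradient flow from a balanced initialization at $A$ satisfies $W\to\Phi$ if $A$ is matched, and $W\to\bar\Phi$ if $A$ is mismatched.*

*Proof.* See Appendix B.2. ∎

At a balanced point with $W=\bar\Phi$, every layer has one vanishing singular value. By Equation (1), gradient descent arrives near such a point with $D_j\approx\eta\int R_j\,d\tau$. What matters is the component of this matrix in the vanishing direction.

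**Definition 2.** Suppose gradient flow from a balanced initialization at $A$ converges to weights with end-to-end matrix $\bar\Phi$. Let $q_j$ be a unit vector spanning the kernel of the limit of $W_{j+1}$. The *drift profile* of $A$ is the sequence $a_1,\ldots,a_N$ given by
$$a_1:=0,\qquad a_{j+1}-a_j:=\int_0^\infty q_j^\top R_j(\theta(\tau))\,q_j\,d\tau .$$

The integrals converge because $\int\|\nabla L\|^2d\tau\leq L(\theta_0)$. They depend only on $A$, since balanced initializations at $A$ differ by orthogonal changes of hidden bases (Appendix B.1). The profile vanishes when the weights and the target are all diagonal, but that case is exceptional.

**Claim 2.** *For almost every mismatched $A$, the drift profile is defined and its entries are pairwise distinct.*

*Proof.* The profile is analytic on a connected set of full measure, and an expansion near the saddle shows that no difference $a_k-a_j$ vanishes identically. See Appendix B.3. ∎

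For such $A$, let $\star$ be the index minimizing $a_j$, and define
$$T_\star:=\frac1\phi\int_{-\infty}^{\infty}\frac{dx}{\prod_{k\neq\star}\sqrt{x^2+a_k-a_\star}}. \tag{3}$$
The integral converges at infinity because $N\geq3$, and at zero because the minimizer is unique.

### 3.2 Main Theorem

**Theorem 1.** *For almost every $A\in\mathbb R^{d\times d}$ there are $\eta_0,C>0$ such that the following holds. Run gradient descent from a balanced initialization at $A$ with learning rate $\eta\leq\eta_0$. Let $0<\epsilon<\phi^2/2$, and let $T_\eta(\epsilon)$ be the first iteration with loss at most $\epsilon$.*

*(i) If $A$ is matched, then $\ell(t)\leq\epsilon$ for all $t\geq C\eta^{-1}\log(\phi^2/\epsilon)$.*

*(ii) If $A$ is mismatched, then $\ell(t)\leq\epsilon$ for all $t\geq2T_\star\eta^{-N/2}+C\eta^{-1}\log(\phi^2/\epsilon)$. Moreover, for each fixed $\epsilon$,*
$$\lim_{\eta\to0}\ \eta^{N/2}\,T_\eta(\epsilon)=T_\star .$$

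*(iii) If $A$ is mismatched and $0<s<T_\star$, the end-to-end matrix at iteration $\lfloor s\eta^{-N/2}\rfloor$ tends to $\bar\Phi$ as $\eta\to0$. Layer $\star$ is the only layer whose determinant changes sign. It does so once, at iteration $(T_\star/2+o(1))\,\eta^{-N/2}$.*

Thus, from a mismatched start and on the time scale $\eta^{-N/2}$, the loss curve tends to a single step that drops from $\phi^2/2$ to $0$ at time $T_\star$.

**Corollary 1.** *Let $A$ have i.i.d. centered Gaussian entries of any positive variance, and use a balanced initialization at $A$. Gradient flow drives the loss to zero with probability exactly $1/2$. Gradient descent does so with probability tending to $1$ as $\eta\to0$.*

*Proof.* The sign of $\det A$ is uniformly distributed, so Claim 1 gives the first statement. The second follows from Theorem 1 by dominated convergence. ∎

#### 3.2.1 On the Assumptions Made

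Appendix A shows that at even depth, gradient descent fails under every learning rate in each of these cases: *(i)* $d=1$ and any mismatched $A$; *(ii)* $\Phi=I_2$ and any mismatched $A$; and *(iii)* $A=I_2$ and any target with negative determinant. So the theorem would be false without the condition $d\geq2$, without any condition on singular values, or with "every" in place of "almost every".

The result is asymptotic in the learning rate. The threshold $\eta_0$ depends on $A$, $\Phi$ and $N$, and we do not bound it explicitly. Depth two, where the saddle is strict, is not treated.

#### 3.2.2 Proof

The theorem rests on the following lemma, by which gradient descent earns a deficiency margin that does not shrink with $\eta$.

**Lemma 1.** *Let $A$ be mismatched, with a drift profile that has a unique minimizer. There is $C>0$ such that for every sufficiently small $\rho>0$, and every $\eta$ sufficiently small given $\rho$, there are iterations $t_0<t_1$ with the following properties.*

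*(a) $\eta t_0$ is bounded independently of $\eta$, and $|\eta^{N/2}t_1-T_\star|\leq C\rho$.*

*(b) $\|W(\theta_t)-\bar\Phi\|\leq C\rho$ for $t_0\leq t\leq t_1$.*

*(c) $\theta_{t_1}$ is $C\eta$-balanced, and $W(\theta_{t_1})$ has deficiency margin $\rho^N/2$.*

*(d) Up to iteration $t_1$, the only sign change of a layer's determinant is a single one in layer $\star$, at an iteration $t'>t_0$ with $|\eta^{N/2}t'-T_\star/2|\leq C\rho$.*

*Idea of proof (the complete proof is in Appendix B.4).* Consider an idealized setting in which time is continuous and the smallest singular values $w_1,\ldots,w_N$, taken with signs, evolve on their own under the loss $\frac12(\phi+w_1\cdots w_N)^2$. Suppose also that $w_k^2-w_\star^2=\eta(a_k-a_\star)$ exactly. Near the saddle,
$$\dot w_\star\approx-\phi\prod\nolimits_{k\neq\star}\sqrt{w_\star^2+\eta(a_k-a_\star)},$$
which never vanishes. Substituting $w_\star=\sqrt\eta\,x$ shows that the trip from $\rho$ to $-\rho$ takes time about $T_\star\eta^{1-N/2}$, that is, $T_\star\eta^{-N/2}$ iterations. The loss is then about $\frac12(\phi-\rho^N)^2$.

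*Proof of Theorem 1.* Discard the null sets of Claims 1 and 2.

Suppose $A$ is matched. At some time $\tau_0$ the flow satisfies $\|W-\Phi\|<\phi/2$. For small $\eta$, iterate $\lceil\tau_0/\eta\rceil$ then has deficiency margin $\phi/2$, and it is $O(\eta)$-balanced by Equation (1). Fact 1 gives (i).

Suppose $A$ is mismatched, and fix a small $\rho$. By (c), for small $\eta$, Fact 1 applies from iteration $t_1$ with $c=\rho^N/2$:
$$\ell(t)\leq\tfrac12\phi^2\exp\big(-\eta c^{2-2/N}(t-t_1)\big),\qquad t\geq t_1 .$$
Together with (a), this gives the first part of (ii).

Now fix $\epsilon$. For $t\leq t_0$ the loss exceeds $\epsilon$, by (d) and Equation (2). For $t_0\leq t\leq t_1$ it exceeds $\epsilon$ by (b), provided $\rho$ is small. Hence $t_1<T_\eta(\epsilon)\leq t_1+O(1/\eta)$. Since $1/\eta=o(\eta^{-N/2})$, letting $\eta\to0$ and then $\rho\to0$ gives the limit in (ii).

The same order of limits gives (iii) from (a), (b) and (d), once we exclude sign changes after $t_1$. From then on $\sigma_{\min}(W)\geq c$ and the layers are bounded, so each $\sigma_{\min}(W_j)$ is bounded below independently of $\eta$. Steps of length $O(\eta)$ therefore cannot change the sign of $\det W_j$. ∎

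### 3.3 More Accurate Discretizations

If discretization error causes the escape, then reducing the error should delay it.

Say that an update rule has *order* $p\geq1$ if, uniformly over bounded sets of $\theta$, one step from $\theta$ differs from gradient flow run for time $\eta$ by $O(\eta^{p+1}\|\nabla L(\theta)\|)$. Explicit Runge–Kutta methods of order $p$ qualify. Their step agrees with the flow to order $p$ in $\eta$, and the $(p+1)$-th derivative in $\eta$ of each is $O(\|\nabla L(\theta)\|)$.

**Theorem 2.** *For almost every mismatched $A$ and every update rule of order $p$, there is $c>0$ such that for all small $\eta$, starting from a balanced initialization at $A$, the loss is at least $\phi^2/2$ throughout the first $c\,\eta^{-1-p(N-2)/2}$ iterations.*

*Proof.* See Appendix B.5. ∎

Where gradient descent needs order $\eta^{-N/2}$ iterations, Heun's method needs at least order $\eta^{-(N-1)}$, and the classical fourth order method at least order $\eta^{-(2N-3)}$.

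## 4 Related Work

Conservation of balancedness and the resulting end-to-end dynamics are due to Arora et al. (2018); see also Du et al. (2018). Arora et al. (2019b) derived the motion of singular values and vectors, and Razin and Cohen (2020) used it to show that the determinant keeps its sign. Bah et al. (2022) and Nguegnang et al. (2021) prove, for flow and descent respectively, that almost every initialization leads to a minimizer among matrices of some rank. For $N\geq3$ that rank is left undetermined, so their statements do not distinguish $\Phi$ from $\bar\Phi$.

Global convergence of gradient descent is known for very wide networks with independently initialized layers (Du and Hu, 2019) and for a specially designed unbalanced initialization (Wu et al., 2019). Under balanced initialization with a single output, Elkabetz and Cohen (2021) raised the constant probability of Arora et al. (2019a) to one, by showing that descent tracks flow. For square matrices, the closest result we know is that of Luo et al. (2025). It covers depth four, targets with equal singular values, small initialization and an added balancing regularizer, and over the reals it holds with probability close to one half. These works give explicit learning rates, which we do not. Theorem 1 instead covers every depth $N\geq3$, almost every target and every initialization scale, including the half of initializations on which the flow fails.

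It is known that unbalancedness *inserted by hand* permits a sign change. Chou et al. (2024) prove this for symmetric targets, starting from multiples of identity with one layer scaled down. The dynamics then split into scalar problems like our idealized setting. They also observe that rounding errors can have the same effect. Without the perturbation, in exact arithmetic, gradient descent fails in their setting, as in the counterexamples of Bartlett et al. (2018) and Arora et al. (2019a). The effect we study comes from rotation of singular vectors, so such decoupled models cannot display it.

It is also known that finite steps break conservation laws. Equation (1) is implicit in Arora et al. (2019a), Kunin et al. (2021) study the phenomenon in general, and Yi and You (2026) classify the laws that survive. Ghosh et al. (2025) show that large steps can reduce unbalancedness. We know of no earlier result in which the broken law is shown to turn failure of balanced gradient flow into global convergence, or in which the time this takes is determined.

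## 5 Conclusion

For square deep linear networks with generic targets, gradient descent with a small learning rate drives the loss to zero from almost every balanced initialization, whereas gradient flow does so from only half of them. The limits $\eta\to0$ and $t\to\infty$ therefore do not commute. A mismatched start costs a plateau of $(T_\star+o(1))\,\eta^{-N/2}$ iterations, and discretizing more accurately lengthens it.

Two questions remain open. One is to bound $\eta_0$ and $T_\star$ in terms of dimension and depth under Gaussian balanced initialization. The other is whether identity initialization, which fails on all negative-determinant targets when $d=2$ and $N$ is even, succeeds for almost every target once $d\geq3$.

# Appendix

## A Convergence Failures

In this appendix $d\geq1$, and $\Phi$ is any invertible matrix.

**Claim 3.** *Let $N$ be even, and let $A=OP$ be the polar decomposition of a mismatched matrix. Put $\Psi:=O^\top\Phi$. Suppose some orthogonal $Z$ commutes with $P$ and satisfies $Z\Psi^\top Z^\top=\Psi$. Then gradient descent from a balanced initialization at $A$ has $\ell(t)\geq\sigma_{\min}(\Phi)^2/2$ for all $t$ and all $\eta$.*

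*Proof.* After orthogonal changes of basis, the target is $\Psi$, with $\det\Psi<0$, and every layer starts at $P^{1/N}$. The linear isometry $(W_j)_j\mapsto(ZW_{N+1-j}^\top Z^\top)_j$ preserves $L$ and fixes $\theta_0$, so it fixes every iterate. Hence $\det W_j=\det W_{N+1-j}$ at all times, and $\det W\geq0$. Apply Equation (2). ∎

This covers the three cases of Subsection 3.2.1. In the first two, $\Psi$ is a scalar or a planar reflection, so it is symmetric and $Z=I$ works. In the third, $P=I_2$, and we take $Z$ to be the reflection across an eigenvector of $\Phi+\Phi^\top$. Conjugation by $Z$ preserves the symmetric part of $\Phi$ and negates the antisymmetric part.

## B Deferred Proofs

Below, $c$ and $C$ denote positive constants that may change from line to line.

### B.1 Preliminaries on Balanced Gradient Flow

This subsection rederives, in the form we need, the dynamics of Arora et al. (2018; 2019b).

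Let $\theta$ be $0$-balanced with invertible $W$. Take a singular value decomposition $W=US^NV^\top$, where $S=\operatorname{diag}(s_1,\ldots,s_d)$. Balancedness gives $W^\top W=(W_1^\top W_1)^N$. By induction, $Q_0:=V$ and $Q_j:=W_jQ_{j-1}S^{-1}$ are orthogonal, and $Q_N=U$. With $M:=U^\top\Phi V$ and $E:=S^N-M$, we get
$$W_j=Q_jSQ_{j-1}^\top,\qquad G_j=Q_jS^{N-j}ES^{j-1}Q_{j-1}^\top. \tag{4}$$

Along the flow $W$ is bounded, hence so are the weights, and the flow exists for all $\tau\geq0$. Also $\frac{d}{d\tau}\log|\det W_j|=-\operatorname{Tr}(S^{N-2}E)$ is bounded, so all layers stay invertible. By Equation (4),
$$\dot W=-\sum\nolimits_{j=1}^N(WW^\top)^{\frac{N-j}N}(W-\Phi)(W^\top W)^{\frac{j-1}N}.$$
This is an analytic vector field on invertible matrices. Its time-$\tau$ maps are diffeomorphisms onto their images, so preimages of null sets are null.

While $s_1>\cdots>s_d$, the factors in Equation (4) can be chosen smooth in $\tau$. The antisymmetric matrices $\Omega_j:=Q_j^\top\dot Q_j$ satisfy $\Omega_jS+\dot S-S\Omega_{j-1}=-S^{N-j}ES^{j-1}$. The diagonal entries give
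$$\dot s_i=s_i^{N-1}(M_{ii}-s_i^N),\qquad\text{that is,}\qquad\tfrac{d}{d\tau}s_i^{2-N}=(N-2)(s_i^N-M_{ii}). \tag{5}$$
Solving the $(i,k)$ and $(k,i)$ entries together gives, for $0\leq j\leq N$ and $i\neq k$,
$$(\Omega_j)_{ik}=-\frac{s_i^{N-j}s_k^jM_{ik}+s_i^js_k^{N-j}M_{ki}}{s_i^2-s_k^2}. \tag{6}$$
In particular, with $\beta^\pm_{ik}:=(s_i^N\pm s_k^N)/(s_i^2-s_k^2)$,
$$(\Omega_N\pm\Omega_0)_{ik}=\mp\beta^\pm_{ik}\,(M_{ik}\pm M_{ki}). \tag{7}$$

### B.2 Proof of Claim 1

Invertible matrices with a repeated singular value form a finite union of submanifolds of codimension at least two. The initial points whose trajectories meet this union form a null set. So assume $s_1>\cdots>s_d$ at all times.

**Step 1: possible limits.** We use monotone partial traces, as in the analysis of the Toda flow (Deift et al., 1983). From $\dot M=-\Omega_NM+M\Omega_0$ and Equation (7),
$$\dot M_{ii}=\tfrac12\sum\nolimits_{k\neq i}\Big[\beta^+_{ik}(M_{ik}+M_{ki})^2+\beta^-_{ik}(M_{ik}-M_{ki})^2\Big].$$
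Here $\beta^+$ is antisymmetric and $\beta^-$ is symmetric. For $i<k$ we have $\beta^+_{ik}\geq\beta^-_{ik}\geq s_d^{N-2}$. Hence, for each $l\leq d$,
$$\frac d{d\tau}\sum_{i\leq l}M_{ii}\ \geq\ s_d^{N-2}\sum_{i\leq l<k}(M_{ik}^2+M_{ki}^2).$$

Since $\|M\|=\|\Phi\|$, each $M_{ii}$ converges to some $m_i$. Consequently $\omega:=\sum_{i\neq k}M_{ik}^2$ converges, and the inequality gives $\int s_d^{N-2}\omega\,d\tau<\infty$. Equation (5) gives $s_d^{N-2}\geq c/(1+\tau)$, so $\omega\to0$.

Thus $M\to\operatorname{diag}(m)$, and the $|m_i|$ are the $\phi_i$ in some order. Only finitely many pairs $(U,V)$ diagonalize $\Phi$, so $(U,V)$ converges to one of them, $(U_\infty,V_\infty)$.

By Equation (5), $s_i^N\to m_i$ if $m_i>0$, while
$$\tau^{1/(N-2)}s_i\to\zeta_i:=\big((N-2)|m_i|\big)^{-1/(N-2)}\qquad\text{if } m_i<0.$$
The ordering of the $s_i$ then forces $m_1>\cdots>m_d$.

If $m_{d-1}+m_d>0$, then $m=(\phi_1,\ldots,\phi_{d-1},\pm\phi)$. The sign is that of $\det M$, which is that of $\det A\det\Phi$. This is the claimed behavior. It remains to show that each of the finitely many limits with $m_{d-1}+m_d<0$ attracts only a null set.

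**Step 2: coordinates near a limit.** Let $r$ be the number of positive $m_i$. Write $U=U_\infty e^X$ and $V=V_\infty e^Y$ with $X,Y$ small and antisymmetric, and put $\xi^\pm:=X\pm Y$. Up to terms of second order in $\xi^\pm$,
$$M_{ii}=m_i,\qquad M_{ik}\pm M_{ki}=\pm(m_i\mp m_k)\,\xi^\pm_{ik}. \tag{8}$$
Also $\dot X=(\mathrm{id}+O(\|X\|))\,\Omega_N$, and likewise for $\dot Y$ and $\Omega_0$. By Equation (7), the linear part of $\dot\xi^\pm_{ik}$ is therefore $-\beta^\pm_{ik}(m_i\mp m_k)\xi^\pm_{ik}$.

Put $\gamma:=\tau^{-1/(N-2)}$, and split the coordinates into two groups:

- the fast coordinates $y$ are $s_i-m_i^{1/N}$ and $\xi^\pm_{ik}$, for $i\leq r$ and $k>i$;
- the slow coordinates $z$ are $s_i/\gamma-\zeta_i$ and $\xi^\pm_{ik}$, for $i>r$ and $k>i$.

The $m_i$ are distinct, and so are the $\zeta_i$. Hence the flow reads $\dot y=f(\gamma,y,z)$, $\dot z=g(\gamma,y,z)$, with $f,g$ analytic near the origin.

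When $y=0$, the matrices $X,Y,\Omega_0,\Omega_N$ are supported on the lower right block, where $\beta^\pm_{ik}$ carries a factor $\gamma^{N-2}=1/\tau$. For $i>r$, the variable $v=s_i/\gamma$ obeys
$$\dot v=\tau^{-1}\Big[\tfrac{v}{N-2}+v^{N-1}(M_{ii}-\gamma^Nv^N)\Big],$$
and at the limit point the bracket has derivative $-1$ in $v$. So $f(\gamma,0,z)=0$, and $g(\gamma,0,z)$ is $1/\tau$ times an analytic function. Whenever $\gamma,\|y\|,\|z\|\leq\kappa$ for a small $\kappa$, it follows that
$$\partial_yf=\Lambda+O(\kappa),\quad\partial_zf=O(\|y\|),\quad\partial_yg=O(1),\quad\partial_zg=\frac{\Lambda'+O(\kappa)}\tau+O(\|y\|). \tag{9}$$
Here $\Lambda$ and $\Lambda'$ are diagonal and invertible. The entries belonging to singular values and to $\xi^+$ are negative. The entry belonging to $\xi^-_{ik}$ has the sign of $-(m_i+m_k)$.

Along a trajectory converging to this limit, $y$ decays exponentially. Indeed, $\dot y=(\Lambda+o(1))y$. Split $y=(y_+,y_-)$ by the signs of $\Lambda$. The quantity $\|y_+\|^2-\|y_-\|^2$ is eventually non-decreasing and tends to zero, so eventually $\|y_+\|\leq\|y_-\|$. Then $\frac d{d\tau}\|y_-\|^2\leq-c\|y_-\|^2$.

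**Step 3: bad limits attract null sets.** We use a standard cone argument, weighted for the two time scales. Suppose $m_{d-1}+m_d<0$, and fix a small $\kappa$. For a large integer $n$, let $\mathcal Z_n$ be the Borel set of states at time $n$ whose trajectories satisfy $\|y\|\leq\tau^{-2}$ and $\|z\|\leq\kappa$ for all $\tau\geq n$, as well as $z\to0$. Every trajectory converging to the limit passes through $\mathcal Z_n$ for all large $n$. So it suffices to show that these sets are null.

Take two trajectories from $\mathcal Z_n$, and put $\Delta:=\tau(y-\tilde y)$ and $\Delta':=z-\tilde z$. Integrating Equation (9) along the segment between them gives
$$\dot\Delta=(\Lambda+O(\kappa))\Delta+O(\tau^{-1})\Delta',\qquad\dot\Delta'=\tau^{-1}(\Lambda'+O(\kappa))\Delta'+O(\tau^{-1})\Delta .$$
Let $\Gamma:=\Delta^\top\operatorname{sign}(\Lambda)\Delta+\Delta'^\top\operatorname{sign}(\Lambda')\Delta'$. For $n$ large,
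$$\dot\Gamma\geq c\big(\|\Delta\|^2+\|\Delta'\|^2/\tau\big)-C\|\Delta\|\|\Delta'\|/\tau\geq0 .$$
Since $\Gamma\to0$, we get $\Gamma(n)\leq0$.

Two states differing only in $\xi^-_{d-1,d}$ would have $\Gamma(n)>0$. So $\mathcal Z_n$ meets each line in that direction at most once, and it is null by Fubini's theorem. ∎

### B.3 Proof of Claim 2

From now on we choose input and output bases in which $\Phi=\operatorname{diag}(\phi_1,\ldots,\phi_{d-1},-\phi)$. Mismatched then means $\det A>0$.

**Step 1: the basin.** Use the coordinates of Appendix B.2 with $r=d-1$ and $U_\infty=V_\infty=I$ (signs can be absorbed in the singular vectors), but keep $x:=s_d$ unscaled. These coordinates cover all matrices of positive determinant near $\bar\Phi$. The flow becomes
$$\dot x=-x^{N-1}\big(\phi+O(|x|+\|y\|)\big),\qquad\dot y=\big(\Lambda+O(|x|+\|y\|)\big)y, \tag{10}$$
with analytic coefficients and $\Lambda$ negative definite. By Equation (4), $R_j=Q_j\hat R_jQ_j^\top$, where
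$$\hat R_j=S^jE^\top S^{2(N-j-1)}ES^j-S^{N-j}ES^{2(j-1)}E^\top S^{N-j}. \tag{11}$$
Both $\hat R_j$ and $\Omega_j$ are analytic in $(x,y)$ near the origin. They vanish at $y=0$, where $M$ and $E$ are diagonal, so both are $O(\|y\|)$.

For a small $\kappa$, let $\mathcal U$ be the open connected set of matrices with $0<x<\kappa$ and $\|y\|<\kappa$. It is forward invariant. Inside it, $x$ decreases to zero like $\tau^{-1/(N-2)}$, and $\|y(\tau)\|\leq e^{-c\tau}\|y(0)\|$. Hence each $Q_j$ converges exponentially fast. The drift profile is thus defined, with $q_j=Q_j(\infty)e_d$.

Let $\mathcal B$ be the set of matrices whose trajectories enter $\mathcal U$. It is open. It is connected, since trajectories join its points to $\mathcal U$. By Claim 1 it contains almost every mismatched matrix.

**Step 2: the profile is analytic on $\mathcal B$.** As with the attracting petal of a parabolic fixed point, extend Equation (10) to the complex domain
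$$\big\{(x,y):\ x\neq0,\ \ \operatorname{Re}x^{2-N}>\kappa^{2-N},\ \ \|y\|<\kappa\big\}.$$
There $|x|<\kappa$, $\frac d{d\tau}x^{2-N}=(N-2)(\phi+O(\kappa))$, and $\frac d{d\tau}\|y\|^2\leq-c\|y\|^2$. So solutions stay in the domain forever and are holomorphic in their initial values, and $y$ decays at a uniform exponential rate.

Let $P_j$ solve $\dot P_j=P_j\Omega_j$ with $P_j(0)=I$. For real data, $P_j(\tau)=Q_j(0)^\top Q_j(\tau)$. Both $P_j(\infty)$ and $\int_0^\infty P_j\hat R_jP_j^\top d\tau$ are uniform limits of holomorphic functions, hence holomorphic.

Given $A_0\in\mathcal B$, choose $\tau_0$ with $W(\tau_0)\in\mathcal U$. A balanced initialization can be chosen analytic in $A$, by taking $W_j=(A^\top A)^{1/(2N)}$ for $j<N$. Near $A_0$, the trajectory on $[0,\tau_0]$ then depends analytically on $A$, and so do $x$, $y$ and $Q_j$ at time $\tau_0$. By the previous paragraph, $q_j$ and $\int_0^\infty R_j\,d\tau$ are analytic near $A_0$. Hence so is the profile.

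**Step 3: no difference vanishes identically.** A non-zero analytic function on a connected open set has a null zero set. So suppose $a_k-a_j\equiv0$ on $\mathcal B$ for some $j<k$; we derive a contradiction.

The symmetry $\theta\mapsto(W_N^\top,\ldots,W_1^\top)$ preserves $L$ and $\mathcal B$, and gives $(a_N-a_{N-1})(A^\top)=-(a_2-a_1)(A)$. We may therefore assume $j\leq N-2$.

Restarting the flow at time $\tau$ leaves the vectors $q_i$ unchanged and removes $[0,\tau]$ from the integrals. Differentiating in $\tau$ at zero, we get for every initial point in $\mathcal U$:
$$\sum\nolimits_{i=j}^{k-1}\hat q_i^\top\hat R_i\,\hat q_i=0,\qquad\hat q_i:=P_i(\infty)e_d, \tag{12}$$
with $\hat R_i$ evaluated at that point.

Choose the point with a small $x>0$, with $\xi^+_{1d}=\nu/(\phi_1+\phi)$ and $\xi^-_{1d}=-\nu/(\phi_1-\phi)$ for a small $\nu>0$, and with all other coordinates of $y$ zero. By Equation (8),
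$$E=\big((\phi+x^N)e_d-\nu e_1\big)e_d^\top+O(\nu^2).$$
Substitute this into Equation (11). The term of order zero in $\nu$ vanishes. The linear term is $\nu(\phi+x^N)s_1^{N-i}x^{N+i-2}(e_1e_d^\top+e_de_1^\top)$. In the $(d,d)$ entry the two contributions of $E_{dd}$ cancel exactly. Thus
$$\|\hat R_i\|=O(\nu x^{N+i-2}+\nu^2),$$
$$(\hat R_i)_{dd}=\sum_{l<d}\Big(x^{2i}s_l^{2(N-i-1)}E_{ld}^2-x^{2(N-i)}s_l^{2(i-1)}E_{dl}^2\Big)=\nu^2x^{2i}s_1^{2(N-i-1)}+O(\nu^3).$$

Since $x(\tau)$ decreases, Equation (6) gives $\|\Omega_i(\tau)e_d\|\leq Cx^{\min(i,N-i)}\nu e^{-c\tau}$. Integrating, $\|\hat q_i-e_d\|=O(\nu x^{\min(i,N-i)})$. Therefore
$$\hat q_i^\top\hat R_i\hat q_i=\nu^2\Big(x^{2i}s_1^{2(N-i-1)}+O\big(x^{\min(N+2i-2,\ 2N-2)}\big)\Big)+O(\nu^3).$$
The exponent in the error term is at least $2j+1$, because $i\geq j$, $N\geq3$ and $j\leq N-2$. So the sum in Equation (12) equals
$$\nu^2x^{2j}\big(s_1^{2(N-j-1)}+O(x)\big)+O(\nu^3).$$
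This is positive if we take first $x$ and then $\nu$ small, a contradiction. ∎

### B.4 Proof of Lemma 1

Since $W(\tau)\to\bar\Phi$ with positive determinant, $A\in\mathcal B$. Change hidden bases so that $Q_j(\infty)=I$. Then $q_j=e_d$, and the flow converges to
$$\bar\theta:=(\bar S,\ldots,\bar S),\qquad\bar S:=\operatorname{diag}(\phi_1^{1/N},\ldots,\phi_{d-1}^{1/N},0).$$
In this subsection, constants depend only on $A$, $\Phi$ and $N$. The symbol $o(1)$ refers to $\eta\to0$ with $\rho$ fixed.

#### B.4.1 The Loss Near the Saddle

For any $\theta$ near $\bar\theta$, balanced or not, define:

- $w_j$, the determinant of $W_j$ divided by the product of its $d-1$ largest singular values;
- $\pi\in\mathbb R^N$, with entries $\pi_j:=\prod_{k\neq j}w_k$;
- $u\in\mathbb R^{d^2-1}$, the entries of $W-\Phi$ other than entry $(d,d)$.

These functions are smooth and vanish at $\bar\theta$, and $|w_j|=\sigma_{\min}(W_j)$. The gradient $n_j:=\nabla w_j(\bar\theta)$ equals $e_de_d^\top$ in layer $j$ and zero in the other layers. So the $n_j$ are orthonormal.

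Let $J$ be the Jacobian of $u$ at $\bar\theta$. There $dW=\sum_j\bar S^{N-j}\,dW_j\,\bar S^{j-1}$, which gives $Jn_j=0$. The terms $j=1$ and $j=N$ show that $J$ is surjective.

Write $W=\begin{pmatrix}B&v\\v'^\top&W_{dd}\end{pmatrix}$. Then $W_{dd}=\chi+\det W/\det B$, where $\chi:=v'^\top B^{-1}v$ is a function of $u$. The ratio $\det W/\det B$ is $w_1\cdots w_N$ times a smooth function that equals $1$ at $\bar\theta$. Expanding $L=\frac12\|u\|^2+\frac12(\phi+W_{dd})^2$ gives
$$L=\tfrac12\phi^2+F(u)+h(\theta)\,w_1\cdots w_N,\qquad F(u):=\tfrac12\|u\|^2+\phi\chi+\tfrac12\chi^2, \tag{13}$$
with $h$ smooth and $h(\bar\theta)=\phi$.

Both $F$ and its gradient vanish at $0$. Its Hessian there satisfies $H\succeq(1-\phi/\phi_{d-1})I\succ0$. Put $\|u\|_H:=\|H^{1/2}u\|$, and say that $\theta$ is *in the cone* if $\|u\|_H\leq\|\pi\|$.

#### B.4.2 A Single Step

**Lemma 2.** *There is $C_1>0$ such that the following holds for all small $\kappa$ and all $\eta\leq\kappa$. Let $\theta$ and $\theta^+=\theta-\eta\nabla L(\theta)+O(\eta^2\|\nabla L(\theta)\|)$ be within distance $\kappa$ of $\bar\theta$, with $\theta$ in the cone. Then $\theta^+$ is in the cone. If in addition $j$ is an index such that $w_k>0$ and $w_k\geq|w_j|$ for all $k\neq j$, then*
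$$w_j-w_j^+=\eta\phi\,(1+O(\kappa))\,\pi_j,\qquad\|\theta^+-\theta\|\leq C_1(w_j-w_j^+).$$

*Proof.* In the cone, Equation (13) gives
$$\nabla L=J^\top Hu+\phi\sum\nolimits_k\pi_kn_k+O(\kappa\|\pi\|).$$
So $\|\theta^+-\theta\|=O(\eta\|\pi\|)$. On the segment from $\theta$ to $\theta^+$, the derivatives of $u$ and $w_k$ are within $O(\kappa)$ of $J$ and $n_k$. The derivative of $\pi$ is $O(\kappa)$, because $N\geq3$. Hence, each up to an error of $O(\kappa\eta\|\pi\|)$,
$$u^+=(I-\eta JJ^\top H)u,\qquad w_k^+=w_k-\eta\phi\pi_k,\qquad\pi^+=\pi .$$

Let $\lambda>0$ be the least eigenvalue of $H^{1/2}JJ^\top H^{1/2}$. For small $\kappa$,
$$\|u^+\|_H\leq(1-\lambda\eta+C\kappa\eta)\|\pi\|\leq(1-C\kappa\eta)\|\pi\|\leq\|\pi^+\|.$$

Under the additional hypothesis, $|\pi_k|=\pi_j|w_j|/w_k\leq\pi_j$ for all $k\neq j$. So $\|\pi\|\leq\sqrt N\pi_j$, and both estimates follow. ∎

#### B.4.3 Crossing the Saddle

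**Arrival.** Late in the flow, every $w_j$ equals $x(\tau)$, which decays polynomially, while $y$, $u$ and $Q_j-I$ decay exponentially. So for every small $\rho$ there is a time $\tau_0$ at which
$$w_1=\cdots=w_N=\rho,\qquad\|\theta(\tau_0)-\bar\theta\|<2\sqrt N\rho,\qquad\|u\|_H<\|\pi\|.$$
Let $t_0:=\lceil\tau_0/\eta\rceil$. For small $\eta$, the iterate $\theta_{t_0}$ satisfies both strict inequalities and has $w_j=\rho+o(1)$. No layer's determinant has changed sign by then, since along the flow they are bounded away from zero on $[0,\tau_0+1]$.

Put $K_j:=\int_0^\infty R_j\,d\tau$. By Equation (1), $D_j(\theta_{t_0})/\eta\to\int_0^{\tau_0}R_j\,d\tau$. The rest of the integral has norm at most $L(\theta(\tau_0))-\phi^2/2=O(\rho)$. Hence
$$D_j(\theta_{t_0})=\eta\,(K_j+O(\rho)). \tag{14}$$

**Induction.** Put $b_k:=a_k-a_\star$, which is positive for $k\neq\star$, and put $\kappa:=2(2\sqrt N+3C_1)\rho$. Let $t_1$ be the first $t\geq t_0$ with $w_\star(t)\leq-\rho$, or $\infty$ if there is none. We claim that for $t_0\leq t\leq t_1$:

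- $\mathcal A(t)$: the path from $\theta_{t_0}$ to $\theta_t$ has length at most $C_1(w_\star(t_0)-w_\star(t))$, and this is at most $3C_1\rho$. In particular, $\|\theta_t-\bar\theta\|\leq\kappa/2$.
- $\mathcal C(t)$: $\theta_t$ is in the cone.
- $\mathcal D(t)$: for $k\neq\star$, we have $w_k(t)>0$ and $w_k(t)^2=w_\star(t)^2+\eta b_k(1+O(\rho))$.

We first show that $\mathcal A(t)$ implies the equality in $\mathcal D(t)$, with a constant independent of $t$. By Equation (1), each step changes $D_j$ by at most its squared length. Steps have length $O(\eta)$ and total length $O(\rho)$. So Equation (14) holds at $\theta_t$ as well.

By the variational principle, $w_{j+1}^2-w_j^2$ lies between $q'^\top D_jq'$ and $q^\top D_jq$. Here $q$ and $q'$ are unit bottom eigenvectors of $W_jW_j^\top$ and $W_{j+1}^\top W_{j+1}$ respectively. Both matrices are within $O(\rho)$ of $\bar S^2$, whose bottom eigenvalue is simple, so $q,q'=\pm e_d+O(\rho)$. Therefore
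$$w_{j+1}^2-w_j^2=\eta\,(a_{j+1}-a_j+O(\rho)).$$
Summing over $j$ gives the equality.

All three properties thus hold at $t_0$. Suppose they hold at some $t<t_1$. The next step has length $O(\eta)$, so $\theta_{t+1}$ is within $\kappa$ of $\bar\theta$, and $w_\star(t+1)\geq-\rho-O(\eta)$. By $\mathcal D(t)$, Lemma 2 applies with $j=\star$. It yields $\mathcal A(t+1)$ and $\mathcal C(t+1)$, and hence the equality in $\mathcal D(t+1)$. For $k\neq\star$ we have $w_k(t)\geq\sqrt{\eta b_k/2}$, and a step changes $w_k$ by $O(\eta)$, so $w_k(t+1)>0$. This completes the induction. Part (b) follows from $\mathcal A(t)$.

**Duration.** Let $\psi(w):=\prod_{k\neq\star}(w^2+\eta b_k)^{1/2}$. For $t_0\leq t<t_1$, Lemma 2 and $\mathcal D(t)$ give
$$w_\star(t)-w_\star(t+1)=\eta\phi\,(1+O(\rho))\,\psi(w_\star(t)).$$
Since $\psi\geq\psi(0)>0$, the sequence $w_\star(t)$ strictly decreases and $t_1$ is finite.

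We have $|\psi'/\psi|=O(\eta^{-1/2})$, so $\psi$ varies by a factor $1+O(\sqrt\eta)$ across one step. Each step therefore contributes $\eta\phi(1+O(\rho))$ to $\int dw/\psi(w)$. Summing, and substituting $w=\sqrt\eta\,x$,
$$(t_1-t_0)\,\eta\phi\,(1+O(\rho))=\int_{-\rho+o(1)}^{\rho+o(1)}\frac{dw}{\psi(w)}=\eta^{1-N/2}\big(\phi T_\star+o(1)\big).$$
As $t_0=o(\eta^{-N/2})$, this proves (a). Since $\psi$ is even, stopping the sum where $w_\star$ changes sign gives half the integral. This proves (d).

**Exit.** At $t_1$ we have $w_\star=-\rho+o(1)$ and $w_k=\rho+o(1)$ for $k\neq\star$. The cone condition gives $F(u)=O(\|\pi\|^2)=O(\rho^{2N-2})$. Since $2N-2>N$, Equation (13) yields, for small $\rho$ and $\eta$,
$$\ell(t_1)\leq\tfrac12\phi^2-\tfrac12\phi\rho^N\leq\tfrac12\big(\phi-\rho^N/2\big)^2 .$$
So $W(\theta_{t_1})$ has deficiency margin $\rho^N/2$. Equation (14) holds at $\theta_{t_1}$, so the weights are $O(\eta)$-balanced. This proves (c). ∎

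### B.5 Proof of Theorem 2

Let $A\in\mathcal B$. Use the notation of Appendix B.4, allowing constants to depend on the update rule, and fix a small $\rho$. A rule of order $p\geq1$ has the form required by Lemma 2, and it converges to the flow on bounded time intervals. So it arrives at iteration $t_0$ as before: in the cone, within $2\sqrt N\rho$ of $\bar\theta$, with $w_j=\rho+o(1)$, and with no sign change.

Let $w(t):=\min_jw_j(t)$. Let $t_2$ be the first $t\geq t_0$ with $w(t)<\eta^{p/2}$, or $\infty$ if there is none. For $t_0\leq t<t_2$, apply Lemma 2 inductively with $j$ a minimizing index. Each step has length at most $C_1(w_j(t)-w_j(t+1))\leq C_1(w(t)-w(t+1))$. So, exactly as for $\mathcal A(t)$ and $\mathcal C(t)$, the iterates stay in the cone and within $\kappa/2$ of $\bar\theta$. Their total path length from $\theta_0$ is bounded independently of $\eta$.

The exact flow conserves $D_j$. A step of the rule therefore changes $D_j$ by $O(\eta^{p+1}\|\nabla L\|)$, which is $O(\eta^p)$ times the length of the step. Hence $D_j=O(\eta^p)$ up to iteration $t_2$.

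By Weyl's inequality, $w_k(t)^2\leq w(t)^2+O(\eta^p)\leq Cw(t)^2$ for all $k$ and all $t_0\leq t<t_2$. Lemma 2 then bounds the step length by $C\eta\,w(t)^{N-1}$, so
$$w(t+1)\geq w(t)\big(1-C\eta\,w(t)^{N-2}\big).$$
Thus $w$ stays positive, and $w^{2-N}$ grows by $O(\eta)$ per step. It starts near $\rho^{2-N}$ and, if $t_2$ is finite, exceeds $\eta^{-p(N-2)/2}$ at $t_2$. Therefore $t_2\geq c\,\eta^{-1-p(N-2)/2}$.

Before iteration $t_2$ we have $\det W>0$, so the loss is at least $\phi^2/2$ by Equation (2). ∎
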